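\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \hfill\rule{0.3em}{0.5em}\par\medskip}
\def\X{\mathcal X}\def\Y{\mathcal Y}\def\Z{\mathcal Z}\def\W{\mathcal W}
\def\M{\mathcal M}\def\E{\mathcal E}\def\F{\mathcal F}\def\D{\mathcal D}
\def\A{\mathscr A}\def\G{\mathscr G}\def\RR{\mathscr R}
\def\MM{\mathbb M}\def\TT{\mathbb T}\def\VV{\mathbb V}\def\KK{\mathbb K}\def\Sp{\mathbb S}
\def\br{\bm r}\def\bs{\bm s}
\def\diag{\operatorname{diag}}

\begin{document}

\title{Optimal Recovery of Low Rank Tensors via Nested Concave Minimization: Two Weights Are Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
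\maketitle

\begin{abstract}
Nested concave penalties for third order tensors give one weight to each Fourier slice and another to each singular value. The evidence that they recover more than simpler penalties has been experimental. We determine what their global minimizers achieve. Let an $n_1\times n_2\times n_3$ tensor have $N$ entries, unknown slice ranks $r_k$ and $d=\sum_k r_k(n_1+n_2-r_k)$ degrees of freedom. With the outer function $t(n_1+n_2-t)$, a nested penalty recovers it from $d+1$ Gaussian measurements. If $n_3$ is prime and $d\gg n_1n_2\log N$, the penalty recovers almost every such tensor from $(1+o(1))d$ random entries. We also find the Gaussian threshold of every monotone function of the slice ranks. It shows that the optimal outer function is unique up to scaling, and that minimizing the total rank costs about $\sum_k(r_k-\bar r)^2$ extra measurements. Finally, neither weight can be dropped. There are tensors with $d=(1-\varepsilon)N$ for which the nested penalty fills in a fraction $(1-o(1))\varepsilon$ of the entries, while every monotone penalty that ignores the slices fails at $\varepsilon^{3/2}$, up to logarithmic factors. The same gap holds against penalties that are convex within each slice.
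\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} tensor singular value decomposition (t-SVD) \cite{KM11,KBHH13} describes a third order tensor through the matrices obtained by a Fourier transform along its tubes. The ranks of these slices form the multi-rank, and the largest is the tubal rank. The standard convex penalty is the tensor nuclear norm (TNN), which adds the singular values of all slices. It recovers a tensor of tubal rank $r$ from about $3r(n_1+n_2-r)n_3$ Gaussian measurements \cite{LFLY18}. For incoherent tensors, random entries can be used at the cost of logarithmic factors \cite{ZA17,LFLY18}.

Many nonconvex methods aim to improve on TNN. Some apply a concave function to each singular value \cite{KXL18}, and others work with factors; see \cite{AHLL26} for recent landscape results. Building on a matrix model of Zhang et al.\ \cite{ZGQ19}, Yu \cite{Yu22} added an outer concave function that acts on whole slices. The motivation is that the low frequency slices of images and videos carry much more structure than the others. The resulting triple nonconvex nonsmooth rank (TNNR) penalty induces two families of weights, one for slices and one for singular values. The analysis in \cite{Yu22} concerns convergence to a critical point, and the gain in accuracy is shown by experiments.

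This leaves three questions. How many measurements does a nested penalty need? Which outer function should be used? Could a well tuned penalty with only one family of weights do equally well? We answer them for global minimizers.
\begin{itemize}
\item[(1)] We give a TNNR penalty that reaches the degrees of freedom without knowing the multi-rank. The basic result holds for every linear measurement map (Theorem~\ref{thm:any}). For long tubes of prime length, it gives the sharp threshold for completion from random entries (Theorem~\ref{thm:entries}).
\item[(2)] We find the Gaussian threshold of every monotone function of the multi-rank (Theorem~\ref{thm:gauss}). Only one outer function is optimal. The total rank, which separable surrogates are designed to approximate, loses a factor of up to two.
\item[(3)] We prove that dropping either family of weights can reduce the number of entries that can be filled in by a power of the dimension (Theorem~\ref{thm:nec}). This holds even if the penalty is tuned with knowledge of the true tensor and minimized exactly.
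\end{itemize}

Several ideas used here have earlier sources. Nested penalties for vectors appear in bi-level selection \cite{BH09} and composite reweighting \cite{AS15}. Charging a model its dimension goes back to Akaike \cite{Aka74}, and dimension counts for matrices of known rank are in \cite{ENP12,RSB15}. Our comparison of tangent spaces follows an idea of Connelly \cite{Con05}, used for matrix completion in \cite{KTT15}. The lower bound in (2) combines a second moment argument, of the kind used for random equations in \cite{MS23}, with the minimality of determinantal varieties \cite{BCH21}. For (3) we use the golfing scheme of Gross \cite{Gro11}, here to build a competing tensor in place of a dual certificate.

Section II fixes the notation. Section III states the results, and Section IV works out examples. The proofs are in the appendices.

\section{Notations and Preliminaries}
\subsection{Notations}
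Tensors $\X,\M,\ldots$ belong to $\mathbb R^{n_1\times n_2\times n_3}$ unless stated otherwise. We put $n=\min\{n_1,n_2\}$ and $N=n_1n_2n_3$, and assume $N\ge3$. A tube is a vector $\X(i,j,:)$. The Frobenius norm is $\|\cdot\|$, the spectral norm is $\|\cdot\|_2$, and $\|\X\|_\infty$ is the largest modulus of an entry. The set of observed entries is $\Omega$. The letter $C$ denotes absolute constants.

\subsection{Multi-rank and Degrees of Freedom}
We index the third mode by $\mathbb Z_{n_3}$ and use the unitary Fourier transform
$$\bar X^{(k)}=n_3^{-1/2}\sum_{t\in\mathbb Z_{n_3}}\omega^{kt}\X(:,:,t),\qquad \omega=e^{-2\pi\sqrt{-1}/n_3}.$$
A tensor is real exactly when $\bar X^{(-k)}$ is the complex conjugate of $\bar X^{(k)}$ for all $k$. Let $\sigma^k=(\sigma_1^k\ge\cdots\ge\sigma_n^k)$ be the singular values of $\bar X^{(k)}$.

\begin{definition}\textbf{(Multi-rank)} \cite{KBHH13}
The multi-rank of $\X$ is $\br=(r_k)$, where $r_k=\operatorname{rank}\bar X^{(k)}$. Thus $r_k=r_{-k}$. The set of tensors of multi-rank $\br$ is denoted by $\MM_{\br}$.
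\end{definition}

\begin{definition}\textbf{(Degrees of freedom)}
Let
$$\psi(t)=t(n_1+n_2-t),\qquad d(\br)=\sum_k\psi(r_k).$$
For $\X\in\MM_{\br}$ we write $d(\X)=d(\br)$. The redundancy of $\br$ is $1-d(\br)/N$.
\end{definition}

The function $\psi$ is concave and increasing on $[0,n]$. The set $\MM_{\br}$ is a smooth manifold of dimension $d(\br)$, and ``almost every'' refers to its volume measure. If $\bar X^{(k)}=G_kH_k$ are rank factorizations, the tangent space $\TT_\X$ consists of the tensors whose $k$th slice has the form $G_kA_k+B_kH_k$. We write $\mathbb F_k$ for the space of tensors whose slices vanish outside the frequencies $\pm k$.

\section{Nested Concave Minimization}
\subsection{Problem Formulation}
Let $\M$ be the unknown tensor and $\A$ a linear map into $\mathbb R^m$. Given $\bm y$ with $\|\bm y-\A\M\|\le\delta$ and a penalty $\Phi$, we study
\begin{equation}\label{eq:P}
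\min_\X\ \Phi(\X)\quad\text{subject to}\quad\|\A\X-\bm y\|\le\delta .
\end{equation}
In tensor completion, $\A$ extracts the entries in $\Omega$. The TNNR penalties of \cite{Yu22} are
\begin{equation}\label{eq:tnnr}
\Phi(\X)=\sum_k\rho_2\Big(\sum_{i=1}^n\rho_1\big(\rho(\sigma_i^k)\big)\Big),
\end{equation}
with $\rho,\rho_1,\rho_2$ concave and increasing. Linearizing $\rho_2$ gives the slice weights $\alpha_k$, and linearizing $\rho_1$ gives the singular value weights $\beta_i^k$.

\subsection{The Parabolic Penalty}
In \cite{Yu22} the three functions are taken to be equal. We make a different choice. For $\tau>0$, let
\begin{equation}\label{eq:phi}
\Phi_\tau(\X)=\sum_k\psi\big(t_k(\X)\big),\qquad t_k(\X)=\sum_{i=1}^n\frac{\sigma_i^k}{\sigma_i^k+\tau}.
\end{equation}
This is \eqref{eq:tnnr} with $\rho_2=\psi$, $\rho_1(s)=2s/(2+s)$ and $\rho(s)=\rho_1(s/\tau)$. The slice weights are
$$\alpha_k=n_1+n_2-2t_k(\X)>0 .$$
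So the weight of a slice is set by its approximate rank. The weights $\beta_i^k$ are nondecreasing in $i$, as the proximal step of \cite{Yu22} requires.

\begin{definition}\textbf{(Recovery)}
The parabolic penalty recovers $\M$ from $\A$ if there are $\tau_0,\delta_0,c_0>0$ with the following property. Whenever $\tau\le\tau_0$ and $\|\bm y-\A\M\|\le\delta\le\delta_0$, every $\X$ that is feasible in \eqref{eq:P} and has $\Phi_\tau(\X)\le\Phi_\tau(\M)$ satisfies $\|\X-\M\|\le c_0\delta$.
\end{definition}
For $\delta=0$, this says that $\M$ is the unique global minimizer.

\subsection{Recovery Analysis}
Suppose that $\A$ is injective on no tangent space of $\MM_{\br}$, as happens when $m<d(\br)$. By the constant rank theorem, almost every $\M\in\MM_{\br}$ then lies on a curve in $\MM_{\br}$ along which $\A$ is constant. No method can recover it, even if $\br$ is known. Our first theorem shows that this is the only obstruction, apart from ties.

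\begin{theorem}\label{thm:any}
Let $\A$ be any linear map that is injective on some tangent space of $\MM_{\br}$. For almost every $\M\in\MM_{\br}$, the following hold.
\begin{itemize}
\item[(i)] Every $\X$ with $\A\X=\A\M$ has $d(\X)\ge d(\br)$.
\item[(ii)] If equality holds only for $\X=\M$, the parabolic penalty recovers $\M$ from $\A$.
\item[(iii)] The condition in (ii) holds if $\A$ is injective on $\TT_\M+\mathbb F_k$ for each $k$.
\end{itemize}
\end{theorem}

For completion, it is enough to count the observed entries in each tube.

\begin{theorem}\label{thm:entries}
Let $n_3$ be prime, let $\gamma=d(\br)/N$, and let
\begin{equation}\label{eq:p}
p\ge\gamma+C\left(\sqrt{\frac{\gamma(1-\gamma)\log N}{n_3}}+\frac{\log N}{n_3}\right).
\end{equation}
If $\Omega$ contains at least $pn_3$ entries of every tube, the parabolic penalty recovers almost every $\M\in\MM_{\br}$. If each entry is observed independently with probability $p$, the same conclusion holds with probability at least $1-1/N$.
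\end{theorem}

\begin{remark}
If $\gamma n_3\gg\log N$, the number of observations is $(1+o(1))d(\br)$. If $(1-\gamma)n_3\gg\log N$, the number of entries that can be filled in is $(1-o(1))(N-d(\br))$. Both numbers are optimal. Some condition on $n_3$ is needed. For even $n_3$, the tensors of period $n_3/2$ have $\gamma=1/2$, but recovery fails once both copies of one entry are missing.
\end{remark}

\subsection{Optimality of the Outer Function}
As $\tau\to0$, the penalty \eqref{eq:phi} with a continuous outer function $\rho_2$ in place of $\psi$ tends to $\sum_k\rho_2(r_k)$. More generally, let $\phi$ be any function of the multi-rank that is nondecreasing in each coordinate, and put
$$d_\phi(\br)=\max\{d(\bs):\phi(\bs)\le\phi(\br)\}.$$
We say that $\phi$ succeeds if $\M$ is the unique minimizer of \eqref{eq:P} with this penalty and $\delta=0$.

\begin{theorem}\label{thm:gauss}
Fix any nonzero $\M\in\MM_{\br}$, and let $\A$ consist of $m$ independent standard Gaussian measurements.
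\begin{itemize}
\item[(i)] If $m>d(\br)$, the parabolic penalty recovers $\M$ almost surely.
\item[(ii)] If $m>d_\phi(\br)$, then $\phi$ succeeds almost surely.
\item[(iii)] If $m+2<d_\phi(\br)$, then $\phi$ fails with probability at least $\sqrt{1-(m+2)/d_\phi(\br)}$.
\end{itemize}
\end{theorem}

Hence success with probability tending to one requires $m+2\ge(1-o(1))d_\phi(\br)$. Part (iii) does not follow from a dimension count, because the competing tensor must be real.

\begin{corollary}\label{cor:outer}
\begin{itemize}
\item[(i)] For the total rank $\phi(\br)=\sum_kr_k=n_3\bar r$,
$$0\le d(\br)+\sum_k(r_k-\bar r)^2-d_\phi(\br)\le n_3/4 .$$
\item[(ii)] Let $\phi(\br)=\sum_k\rho_2(r_k)$, with $\rho_2$ nondecreasing and $\rho_2(0)=0<\rho_2(1)$. For fixed $n_1,n_2$,
\begin{equation}\label{eq:kappa}
\sup_{n_3,\ \br\ne0}\frac{d_\phi(\br)}{d(\br)}=\max_{s,t\in\{1,\ldots,n\}}\frac{\rho_2(s)\psi(t)}{\psi(s)\rho_2(t)} .
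\end{equation}
This equals one if and only if $\rho_2$ is a multiple of $\psi$ on $\{0,\ldots,n\}$.
\end{itemize}
\end{corollary}

Thus the price of treating the slices equally is the variance of their ranks, multiplied by $n_3$.

\subsection{Necessity of Both Weights}
Theorem~\ref{thm:gauss} compares penalties that see only ranks. A penalty that also uses the sizes of the singular values might do better. We consider two large classes.

\begin{definition}\textbf{(Penalties with one weight)}
A penalty is \emph{slice-blind} if it is a nondecreasing function of the sorted list of all $nn_3$ numbers $\sigma_i^k$. It is \emph{slicewise convex} if it is a nondecreasing function of numbers $\varphi_k(\sigma^k)$, $k\in\mathbb Z_{n_3}$, where each $\varphi_k$ is symmetric, convex and nondecreasing.
\end{definition}

The first class contains \eqref{eq:tnnr} whenever $\rho_2$ is linear. It includes TNN, the t-Schatten-$p$ penalty, and all sums of logarithmic, SCAD or MCP terms. The second class contains \eqref{eq:tnnr} whenever $\rho$ and $\rho_1$ are linear, and TNN with arbitrary nonnegative slice weights.

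\begin{theorem}\label{thm:nec}
Let $n_1=n_2=n$, let $n_3$ be odd, and let $\varepsilon\ge\max\{n^{-2/3},1/n_3\}$. Suppose that each entry is missing independently with probability
\begin{equation}\label{eq:eta}
\eta\ge C\varepsilon^{3/2}\log^4N .
\end{equation}
For each of the two classes, there are a multi-rank $\br$ with redundancy in $[\varepsilon,4\varepsilon]$ and a nonempty open set of tensors $\M\in\MM_{\br}$ with the following property. With probability at least $1-1/N$, some $\X\ne\M$ agrees with $\M$ on $\Omega$ and satisfies $\Phi(\X)\le\Phi(\M)$ for every $\Phi$ in the class.
\end{theorem}

One competitor defeats the whole class, so the penalty may depend on $\M$ and on $\Omega$. If $n_3$ is prime and $\varepsilon n_3\gg\log N$, Theorem~\ref{thm:entries} recovers almost every tensor of the same open sets at $\eta=(1-o(1))\varepsilon$.

\section{Examples}
\subsection{The Size of the Gaps}
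Let $n_1=n_2=n$, let $n_3\in[n,2n]$ be prime, and take $\varepsilon=n^{-2/3}$. On almost all the tensors of Theorem~\ref{thm:nec}, the parabolic penalty fills in order $n^{7/3}$ entries. Every penalty of the corresponding class fails with $O(n^2\log^4n)$ entries missing.

For a finite example, consider a $100\times100\times101$ tensor whose 21 lowest frequency slices have full rank and whose other slices vanish. The Gaussian threshold $d_\phi$ is $210{,}000$ for the parabola, $376{,}320$ for the total rank, and $1{,}010{,}000$ for the tubal rank.

\subsection{Power Functions}
For square slices, the factor \eqref{eq:kappa} is $2-1/n$ when $\rho_2(t)=t$. It is at least $n^{1/3}/2$ when $\rho_2(t)=t^{2/3}$. Too much concavity in the outer layer can therefore cost more than none.

The experiments of \cite{Yu22} use $\sum_k(\sum_i(\sigma_i^k)^{4/9})^{2/3}$. This penalty can fail with only one missing entry per tube. Let every slice of $\M$ have rank one, with singular value $1$ for $k=0$ and $L$ otherwise. Some $\Z$ supported on the missing entries has $\bar Z^{(0)}=-\bar M^{(0)}$, and it does not depend on $L$. Adding $\Z$ lowers the term $k=0$ by one and changes each other term by $O(L^{-4/27})$. So $\M$ is not a minimizer for large $L$. This does not contradict those experiments, which measure the accuracy of a local method on other data.

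\section{Conclusion}
The two families of weights in the TNNR model together reach the degrees of freedom, provided that the inner layers saturate and the outer layer is $t(n_1+n_2-t)$. Omitting either family can cost a polynomial factor in the number of entries that can be filled in.

These results concern global minimizers and exact or nearly exact data. We give no polynomial time guarantee, and no explicit values for $\tau_0$, $\delta_0$ and $c_0$. The tensors in Theorem~\ref{thm:nec} have widely spread singular values, and we do not prove that the exponent $3/2$ is sharp.

\appendices
\onecolumn

\section{Proof of Theorem \ref{thm:any}}
We begin with two lemmas. The map $\A$ is extended linearly to complex tensors.

\begin{lemma}\label{lem:generic}
Let $F$ be empty or equal to $\{\pm k_0\}$. For complex full rank matrices $G_k\in\mathbb C^{n_1\times r_k}$ and $H_k\in\mathbb C^{r_k\times n_2}$, let $\TT(G,H)$ be the space of complex tensors whose $k$th slice has the form $G_kA_k+B_kH_k$ for all $k\notin F$. Suppose that $\A$ is injective on one such space. Then, for almost every $\M\in\MM_{\br}$, it is injective on $\TT_\M$ if $F$ is empty, and on $\TT_\M+\mathbb F_{k_0}$ otherwise.
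\end{lemma}
\begin{proof}
All these spaces have the same dimension $e$. Parametrize $\TT(G,H)$ by the $A_k$, the $B_k$ and the slices in $F$, and compose with $\A$. The matrix of this map is polynomial in $(G,H)$, and injectivity means that it has rank $e$. So one of its minors of order $e$ is a nonzero polynomial.

The families in which $G_{-k},H_{-k}$ are the conjugates of $G_k,H_k$ form a real form of the space of all families. The minor is therefore nonzero at almost all of them. The full rank families of this kind map onto $\MM_{\br}$ by the submersion $(G,H)\mapsto(G_kH_k)_k$, and $\TT(G,H)$ contains the corresponding real space.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $\M\in\MM_{\br}$, and let $\A$ be injective on $\TT_\M$. Suppose that every sequence with $d(\Y_j)\le d(\br)$ and $\A\Y_j\to\A\M$ converges to $\M$. Then the parabolic penalty recovers $\M$ from $\A$.
\end{lemma}
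\begin{proof}
If not, there are $\tau_j\to0$ and $\X_j=\M+\Z_j$ with $\Z_j\ne0$ such that
$$\Phi_{\tau_j}(\X_j)\le\Phi_{\tau_j}(\M)\le d(\br),\qquad \A\Z_j\to0,\qquad \|\A\Z_j\|/\|\Z_j\|\to0 .$$
Obtain $\Y_j$ from $\X_j$ by deleting the singular values below $\sqrt{\tau_j}$. Each remaining value contributes at least $1/(1+\sqrt{\tau_j})$ to $t_k$. Since $\psi$ is concave and increasing with $\psi(0)=0$, we get $d(\Y_j)\le(1+\sqrt{\tau_j})d(\br)$. As $d$ takes integer values, $d(\Y_j)\le d(\br)$ for large $j$. Also $\Y_j-\X_j\to0$. The hypothesis now gives $\X_j\to\M$.

Drop the index $j$, and put $g(s)=s/(1+s)$. In terms of the singular values of $\X$, let
$$a_k=\sum_{i\le r_k}g(\sigma_i^k/\tau),\qquad h_k=\sum_{i>r_k}\sigma_i^k .$$
Subadditivity of $g$ gives $t_k(\X)\ge a_k+g(h_k/\tau)$. For $a\le n-1$ and $0\le u\le1$,
$$\psi(a+u)-\psi(a)=u(n_1+n_2-2a-u)\ge u .$$
Hence $\psi(t_k(\X))\ge\psi(a_k)+g(h_k/\tau)$. This also holds if $r_k=n$, when $h_k=0$.

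The first $r_k$ singular values stay away from zero, and the derivative of $g(\sigma/\tau)$ is at most $\tau/\sigma^2$. So $|a_k-t_k(\M)|=O(\tau\|\Z\|)$. Summing over $k$, we obtain
$$\sum_kg(h_k/\tau)=O(\tau\|\Z\|),\qquad\text{and thus}\qquad h_k=O(\tau^2\|\Z\|).$$
The distance from $\X_j$ to $\MM_{\br}$ is therefore $o(\|\Z_j\|)$. Any limit point of $\Z_j/\|\Z_j\|$ is then a unit vector of $\TT_\M\cap\ker\A$, which is a contradiction.
\end{proof}

We also use three facts about semialgebraic sets \cite{BCR98}. Semialgebraic maps do not increase dimension. The frontier of a nonempty set, that is, its closure minus the set, has smaller dimension than the set. A set of dimension at most $D$ is locally a $D$-dimensional submanifold outside a semialgebraic subset of dimension less than $D$.

\medskip
\begin{proof}[Proof of Theorem \ref{thm:any}]
The case $\br=0$ is trivial. Let $D=d(\br)$ and $\VV=\{\X:d(\X)\le D\}$. This is a closed semialgebraic set of dimension $D$. Each of the following subsets of $\mathbb R^m$ is contained in a semialgebraic set of dimension less than $D$:
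\begin{itemize}
\item[(a)] the image under $\A$ of $\{\X:d(\X)<D\}$;
\item[(b)] the points of $\A\VV$ near which $\A\VV$ is not a $D$-dimensional submanifold;
\item[(c)] the limits of sequences $\A\Y_j$ with $\Y_j\in\VV$ and $\|\Y_j\|\to\infty$.
\end{itemize}
For (c), note that such a limit is the second component of a frontier point of $\{(\Y/(1+\|\Y\|),\A\Y):\Y\in\VV\}$.

By Lemma~\ref{lem:generic}, $\A$ is injective on $\TT_\M$ for almost every $\M$. Near such a point it embeds $\MM_{\br}$ in $\mathbb R^m$. So, for almost every $\M$, the point $\A\M$ also avoids the three sets. Fix such an $\M$.

Part (i) follows from (a). For (ii), let $\Y_j\in\VV$ and $\A\Y_j\to\A\M$. The sequence is bounded by (c). Its limit points lie in $\VV$ and have the same measurements as $\M$, so they equal $\M$. Lemma~\ref{lem:smooth} applies.

For (iii), let $\X\in\VV$ and $\A\X=\A\M$. By (b), the set $\A\VV$ has a $D$-dimensional tangent space at $\A\M$. It contains both $\A\TT_\X$ and $\A\TT_\M$, and the latter has dimension $D$. Thus $\A\TT_\X\subseteq\A\TT_\M$. The component of $\X$ in $\mathbb F_k$ belongs to $\TT_\X$, so it has the same image as some element of $\TT_\M$. By injectivity on $\TT_\M+\mathbb F_k$, it equals that element. Adding the components gives $\X\in\TT_\M$. Since also $\M\in\TT_\M$, we conclude that $\X=\M$.
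\end{proof}

\section{Proof of Theorem \ref{thm:entries}}
We recall two known results.

\begin{lemma}[Chebotarev; see \cite{Tao05}]\label{lem:cheb}
If $n_3$ is prime, every square submatrix of the Fourier matrix of order $n_3$ is invertible.
\end{lemma}

\begin{lemma}[Bernstein inequality \cite{Tro12}]\label{lem:bern}
Let $S_f$ be independent centered matrices with at most $N$ rows and columns. Suppose that $\|S_f\|_2\le a$, and that $\sum\mathbb ES_fS_f^*$ and $\sum\mathbb ES_f^*S_f$ have spectral norm at most $v$. Then $\|\sum S_f\|_2\le C(\sqrt{v\log N}+a\log N)$ with probability at least $1-N^{-11}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:entries}]
Put $v=n_3\gamma(1-\gamma)$ and $w=\sqrt{v\log N}+\log N$. For each $k$, choose a set $I_k$ of $r_k$ rows and a set $J_k$ of $r_k$ columns, all uniformly and independently. Let
$$F_{ij}=\{k:i\in I_k\text{ or }j\in J_k\}.$$
The events $k\in F_{ij}$ are independent over $k$ and have probabilities $\psi(r_k)/(n_1n_2)$. So $|F_{ij}|$ has mean $\gamma n_3$ and variance at most $v$. By Lemma~\ref{lem:bern}, some choice of the sets satisfies $|F_{ij}|+2\le\gamma n_3+C_1w$ for all $i,j$, where $C_1$ is an absolute constant.

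Let the columns of $G_k$ and the rows of $H_k$ be the coordinate vectors indexed by $I_k$ and $J_k$. Take $F=\{\pm k_0\}$ in Lemma~\ref{lem:generic}. For a tensor in $\TT(G,H)$, the Fourier transform of the tube $(i,j)$ is supported on $F_{ij}\cup F$. Suppose that every tube has at least $\gamma n_3+C_1w$ observed entries. By Lemma~\ref{lem:cheb}, such a tensor is zero if it vanishes on $\Omega$. This holds for every $k_0$, so Lemma~\ref{lem:generic} and Theorem~\ref{thm:any} give the first claim.

For random sampling, put $u=(p-\gamma)n_3$. The number of observations in a tube has mean $\gamma n_3+u$ and variance at most $v+u$. By Lemma~\ref{lem:bern}, with probability at least $1-1/N$ all these numbers are at least $\gamma n_3+u/2-C_2w$, where $C_2$ is an absolute constant. This suffices when the constant in \eqref{eq:p} is large.
\end{proof}

\section{Proofs of Theorem \ref{thm:gauss} and Corollary \ref{cor:outer}}
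The main step shows that the tensors of a given multi-rank are at least as spread out as a subspace of the same dimension. We write $(x)_j=x(x+1)\cdots(x+j-1)$.

\begin{lemma}\label{lem:mom}
Let $\bs\ne0$ and $d=d(\bs)$. There is a probability measure $\mu$ on the unit tensors in the closure of $\MM_{\bs}$ such that
$$\int\langle\X,\Y\rangle^{2j}\,d\mu(\X)\le\frac{(1/2)_j}{(d/2)_j}\qquad\text{for all }\|\Y\|=1\text{ and }j\ge0 .$$
\end{lemma}
\begin{proof}
Let $\KK$ be the set of tensors whose $k$th slice has rank $s_k$ if $s_k<n$, and is arbitrary if $s_k=n$. It is a cone and a smooth manifold of dimension $d$, with the same closure as $\MM_{\bs}$.

The mean curvature of $\KK$ vanishes \cite{BCH21}. To see this, fix $\X\in\KK$, and let $P_k$ project onto the column space of $\bar X^{(k)}$. Multiplying the $k$th slice on the left by $2P_k-I$, for all $k$, is an isometry that preserves $\KK$ and fixes $\X$. It acts as $-1$ on the normal space, and it must fix the mean curvature vector.

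Consequently, the tangential divergence of a Lipschitz vector field with compact support in $\KK$ has integral zero. This remains true when the support meets the frontier. Indeed, the frontier has dimension at most $d-3$, because $\psi(s)-\psi(s-1)\ge3$ for $1\le s<n$. By the covering and volume bounds for semialgebraic sets \cite{YC04}, a bounded part of it is covered by $O(\zeta^{3-d})$ balls of radius $\zeta$, and a ball of radius $3\zeta$ meets $\KK$ in volume $O(\zeta^d)$. So cutting off the field at distance $\zeta$ from the frontier causes an error $O(\zeta^2)$. By homogeneity, $\KK$ has polynomial volume growth, so fields with Gaussian decay are also allowed.

Let $\X$ have density proportional to $e^{-\|\X\|^2/2}$ with respect to volume on $\KK$. Apply the divergence identity to the field $\langle\X,\Y\rangle^{2j-1}e^{-\|\X\|^2/2}\,\Y$. Let $P_\X$ be the projection onto the tangent space of $\KK$ at $\X$. Since $P_\X\X=\X$, we obtain
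$$\mathbb E\langle\X,\Y\rangle^{2j}=(2j-1)\,\mathbb E\big[\|P_\X\Y\|^2\langle\X,\Y\rangle^{2j-2}\big].$$
By induction, $\mathbb E\langle\X,\Y\rangle^{2j}\le2^j(1/2)_j$. As $\KK$ is a cone, $\|\X\|$ is independent of $\X/\|\X\|$, and $\mathbb E\|\X\|^{2j}=2^j(d/2)_j$. We take for $\mu$ the law of $\X/\|\X\|$.
\end{proof}

\begin{lemma}\label{lem:hit}
Let $\A$ be Gaussian and $m+2<d=d(\bs)$. With probability at least $\sqrt{1-(m+2)/d}$, the kernel of $\A$ contains a nonzero tensor in the closure of $\MM_{\bs}$.
\end{lemma}
\begin{proof}
Let $Q$ be the inner product of two independent samples from $\mu$. The binomial series, Lemma~\ref{lem:mom} and Gauss's summation formula give
$$\mathbb E(1-Q^2)^{-m/2}\le\sum_{j\ge0}\frac{(m/2)_j(1/2)_j}{j!\,(d/2)_j}
=\frac{\Gamma(\frac d2)\,\Gamma(\frac{d-m-1}2)}{\Gamma(\frac{d-1}2)\,\Gamma(\frac{d-m}2)}\le\sqrt{\frac{d}{d-m-2}} .$$
The last step uses $\sqrt{x-1/2}\le\Gamma(x+1/2)/\Gamma(x)\le\sqrt x$.

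Let $Y=\mu\{\X:\|\A\X\|\le\zeta\}$, and let $V$ be the volume of a ball of radius $\zeta$ in $\mathbb R^m$. Then $\mathbb EY\ge(2\pi)^{-m/2}e^{-\zeta^2/2}V$. For two unit tensors with inner product $Q$, the joint density of their measurements is at most $(2\pi)^{-m}(1-Q^2)^{-m/2}$. Hence
$$\mathbb P(Y>0)\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge e^{-\zeta^2}\sqrt{1-\frac{m+2}{d}} .$$
Let $\zeta\to0$, and use the compactness of the support of $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
On any manifold of nonzero tensors, the map $(\A,\X)\mapsto\A\X$ is a submersion. By parametric transversality, zero is almost surely a regular value of $\A$ on that manifold. In particular, $\ker\A$ misses the manifold if its dimension is less than $m$. We apply this to the finitely many manifolds $\MM_{\bs}\setminus\{0\}$ and $(\MM_{\bs}-\M)\setminus\{0\}$. Part (ii) follows at once.

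For (i), let $\VV=\{\X:d(\X)\le d(\br)\}$. Almost surely, $\M$ is the only point of $\VV$ with its measurements, and the closed cone $\VV$ meets $\ker\A$ only at zero. The second property makes every sequence in $\VV$ with bounded measurements bounded. Since $\A$ is almost surely injective on $\TT_\M$, Lemma~\ref{lem:smooth} applies.

For (iii), choose $\bs$ attaining $d_\phi(\br)$. On the event of Lemma~\ref{lem:hit}, there is a nonzero $\Z\in\MM_{\bs'}\cap\ker\A$ with $\bs'\le\bs$. As zero is a regular value, $\A$ maps every neighborhood of $\Z$ in $\MM_{\bs'}$ onto a neighborhood of zero. For large $L$, there is thus a tensor $\Z'\in\MM_{\bs'}$ near $\Z$ with $\A(L\Z')=\A\M$. We have $L\Z'\ne\M$ and $\phi(\bs')\le\phi(\bs)\le\phi(\br)$, so $\phi$ fails.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:outer}]
(i) Every multi-rank $\bs$ with mean $\bar s$ satisfies $d(\bs)=n_3\psi(\bar s)-\sum_k(s_k-\bar s)^2$. So $d_\phi(\br)\le n_3\psi(\bar r)=d(\br)+\sum_k(r_k-\bar r)^2$. The group $\mathbb Z_{n_3}$ has symmetric subsets of every size. Hence some multi-rank $\bs$ has mean $\bar r$ and entries in $\{\lfloor\bar r\rfloor,\lceil\bar r\rceil\}$. For this $\bs$, the sum of squares is at most $n_3/4$.

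(ii) The ratio $\phi/d$ always lies between the extreme values of $\rho_2/\psi$, which gives the upper bound. Let $s,t$ attain the maximum in \eqref{eq:kappa}. For large $n_3$, compare a tensor with $2j$ slices of rank $s$ to one with $2\lfloor j\rho_2(s)/\rho_2(t)\rfloor$ slices of rank $t$, all other slices being zero. Letting $j\to\infty$ gives the lower bound.
\end{proof}

\section{Proof of Theorem \ref{thm:nec}}
Since $\eta\le1$ and the constant in \eqref{eq:eta} is large, $\varepsilon$ is small and $n$ is large. Note that $1/n\le\varepsilon^{3/2}$.

We first choose coordinates. Let $U$ be a real orthogonal matrix with entries of modulus at most $\sqrt{2/n}$, such as the discrete cosine matrix. Let $V_k=V_{-k}$ be obtained from $U$ by changing the signs of some columns. For a tensor $\Z$, put $Z[k]=U^T\bar Z^{(k)}V_k$. These coordinates preserve the norm, the singular values and the conjugacy between $k$ and $-k$. For a given integer $c$, the \emph{corner} of a matrix is its lower right $c\times c$ block. We put
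$$\Sigma=\diag(n-c,\,n-c-1,\,\ldots,\,1,\,0,\ldots,0)\in\mathbb R^{n\times n}.$$
Four lemmas are needed.

\begin{lemma}\label{lem:flat}
Prescribe real diagonal matrices $E[k]=E[-k]$, each with at most $s$ nonzero entries, all of modulus at most $3$. The signs in the $V_k$ can be chosen so that $\|\E\|_\infty\le C\sqrt{s\log N}/n$.
\end{lemma}
\begin{proof}
Choose the signs at random. Each entry of $\E$ is a sum of at most $sn_3$ independent symmetric terms, bounded by $12/(n\sqrt{n_3})$. Apply Hoeffding's inequality and a union bound.
\end{proof}

\begin{lemma}\label{lem:samp}
Let $\RR$ keep each entry independently with probability $\theta\ge(\log N)/n$, divide the kept entries by $\theta$, and set the others to zero. Fix a tensor $\E$, and put $\W=\RR\E-\E$. Each of the following holds with probability at least $1-N^{-9}$.
\begin{itemize}
\item[(i)] For a fixed $k$ and a fixed real diagonal matrix $B$,
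$$\|BW[k]B\|_2\le C\|\E\|_\infty\sqrt{(\log N)/\theta}\;\|B\|_2\|B\| .$$
\item[(ii)] Let $P$ be a fixed orthogonal projection with $\|Pe\|^2\le\nu$ for every standard basis tensor $e$, and let $\theta\ge C\nu\log N$. Then $\|P\W\|_\infty\le\|\E\|_\infty/2$ and $\|P\RR P-P\|_2\le1/2$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $\W=\sum_e\chi_e\E_e\,e$, where the $\chi_e$ are independent and centered, $|\chi_e|\le1/\theta$ and $\mathbb E\chi_e^2\le1/\theta$.

(i) Let $u_i$ and $v_j$ be the columns of $BU^T$ and $BV_k^T$. The entry $e=(i,j,t)$ contributes $\chi_e\E_en_3^{-1/2}\omega^{kt}u_iv_j^T$. We have $\sum_iu_iu_i^T=\sum_jv_jv_j^T=B^2$, and $\|u_i\|^2,\|v_j\|^2\le2\|B\|^2/n$. So Lemma~\ref{lem:bern} applies with
$$v=\frac{\|\E\|_\infty^2\|B\|_2^2\|B\|^2}{\theta},\qquad a=\frac{2\|\E\|_\infty\|B\|^2}{\theta n}\le2\sqrt{\frac{v}{\theta n}} .$$
The claim follows because $\theta n\ge\log N$.

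(ii) For a basis tensor $f$, we have $\langle P\W,f\rangle=\sum_e\chi_e\E_e\langle e,Pf\rangle$. Apply Lemma~\ref{lem:bern} with $v=\|\E\|_\infty^2\nu/\theta$ and $a=\|\E\|_\infty\nu/\theta$, and take a union bound over $f$. For $P\RR P-P=\sum_e\chi_e(Pe)\otimes(Pe)$, apply it with $v=a=\nu/\theta$.
\end{proof}

\begin{lemma}\label{lem:pert}
As $L\to\infty$, uniformly over bounded complex matrices $H$, the first $n-c$ singular values of $L\Sigma+H$ are $L\Sigma_{ii}+\operatorname{Re}H_{ii}+O(1/L)$. The last $c$ are within $O(1/L)$ of the singular values of the corner of $H$.
\end{lemma}
\begin{proof}
Apply first order eigenvalue perturbation theory to the Hermitian dilation of $\Sigma+H/L$. The positive eigenvalues of the dilation of $\Sigma$ are simple, with eigenvectors $(e_i,e_i)/\sqrt2$. The compression of the dilation of $H$ to the kernel is the dilation of its corner.
\end{proof}

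\begin{lemma}\label{lem:count}
Let $\Lambda$ be a nonnegative diagonal matrix, let $t>0$ differ from its diagonal entries, and put $B=|\Lambda-tI|^{-1/2}$. If $\|BWB\|_2<1$, then $\Lambda+W$ and $\Lambda$ have the same number of singular values below $t$.
\end{lemma}
\begin{proof}
For $0\le s\le1$, multiply
$$\begin{pmatrix}-tI&\Lambda+sW\\ \Lambda+sW^*&-tI\end{pmatrix}$$
on both sides by $\diag(B,B)$. At $s=0$, the eigenvalues of the product are $(\pm\Lambda_{ii}-t)/|\Lambda_{ii}-t|$, which have modulus at least one. The perturbation has norm less than one. So $t$ is never a singular value of $\Lambda+sW$, and the count is constant in $s$.
\end{proof}

Below, $\kappa$ denotes a constant that can be made as small as we wish by increasing the constant in \eqref{eq:eta}.

\medskip
\begin{proof}[Proof of Theorem \ref{thm:nec} for slicewise convex penalties]
Let $c=\lceil\sqrt\varepsilon\,n\rceil$, and let $r_k=n-c$ for all $k$. The redundancy is $c^2/n^2\in[\varepsilon,4\varepsilon]$. Put $E[k]=-\diag(I_{n-c},0)$, and choose the signs by Lemma~\ref{lem:flat}. Let $\RR$ be the operator of Lemma~\ref{lem:samp} for the set of missing entries, with $\theta=\eta$. Then $\Z=\RR\E=\E+\W$ vanishes on $\Omega$, and Lemma~\ref{lem:samp}(i) gives
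$$\|BW[k]B\|_2\le\kappa\,(n\varepsilon^{3/2})^{-1/2}\|B\|_2\|B\| .$$
We use this for every $k$, with $B=e_ie_i^T$ for each $i$ and with $B=\diag(0,I_c)$. With probability at least $1-1/N$, every diagonal entry of every $W[k]$ has modulus at most $\kappa$, and every corner has nuclear norm at most $\kappa c^{3/2}(n\varepsilon^{3/2})^{-1/2}\le3\kappa n$.

Let $M[k]=L\Sigma$ with $L$ large, and put $\X=\M+\Z$. By Lemma~\ref{lem:pert}, each of the first $n-c$ singular values of each slice drops by at least $1/2$. The last $c$ have sum at most $n/8<(n-c)/2$. Hence every partial sum $\sigma_1^k+\cdots+\sigma_j^k$ is strictly smaller for $\X$ than for $\M$. There are finitely many masks, so one $L$ works for all masks in our event, and the inequalities persist in a neighborhood of $\M$. Symmetric convex nondecreasing functions respect weak majorization \cite[Ch.~II]{Bha97}. Thus $\Phi(\X)\le\Phi(\M)$ for the whole class.
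\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nec} for slice-blind penalties]
The true tensor will have a few zero slices, and the small singular values of the other slices will form a ladder. The competitor moves each rung of the ladder down one place. This frees the top rung for the singular values that appear in the zero slices.

\emph{Step 1: the tensors.}
Let $h$ be the least even integer with $h\ge\varepsilon n_3$, so that $h\le3\varepsilon n_3$. Let $K$ be the symmetric set of the $n_3-h$ lowest frequencies. Take $r_k=n$ for $k\in K$, and $r_k=0$ otherwise. The redundancy is $h/n_3$. Put
$$b=\lceil6\varepsilon n\rceil,\qquad \ell=\lceil\varepsilon^{-1/2}\rceil,\qquad c=\ell b,\qquad \Lambda=\diag\big((2\ell-2)I_b,\,\ldots,\,2I_b,\,0\cdot I_b\big).$$
Then $b\le7\varepsilon n$, $c\le14\sqrt\varepsilon\,n\le n/2$ and $|K|b\ge hn$. We consider the tensors with
$$M[k]=L\Sigma+\diag(0,\Lambda+3I_c)+D[k]\quad(k\in K),\qquad M[k]=0\quad(k\notin K).$$
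Here $L$ is large, and $\D$ is any sufficiently small tensor with frequencies in $K$. These tensors form an open subset of $\MM_{\br}$.

Let $E_0[k]=-\diag(0,3I_c)$ for $k\in K$, and $E_0[k]=0$ otherwise. Choose the signs by Lemma~\ref{lem:flat}, so that $\|\E_0\|_\infty\le C\sqrt{c\log N}/n$.

\emph{Step 2: a perturbation on the missing entries.}
Let $\Sp$ be the space of tensors with frequencies in $K$ whose coordinates are supported on the first $n-c$ diagonal places and the last $b$ rows of the corner. Let $P$ project onto $\Sp$. Every coordinate of a standard basis tensor $e$ has modulus at most $2/(n\sqrt{n_3})$. Hence
$$\|Pe\|^2\le4(n+bc)/n^2\le C\varepsilon^{3/2}.$$

Let $J=\lceil10\log_2N\rceil$ and $\theta=\eta/(J+1)$. We can couple the missing set so that it contains $J+1$ independent random sets of density $\theta$. Let $\RR_1,\ldots,\RR_{J+1}$ be their operators, and define
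$$\W_j=\RR_j\E_{j-1}-\E_{j-1},\qquad \E_j=-P\W_j\quad(1\le j\le J),\qquad \W=\sum_{j=1}^J\W_j .$$
Then
\begin{equation}\label{eq:golf}
\sum_{j=1}^J\RR_j\E_{j-1}=\E_0+(I-P)\W-\E_J .
\end{equation}

For $1\le i\le\ell$, let $B_i=\diag(0,|\Lambda-(2i-\frac32)I_c|^{-1/2})$. We have $\|B_i\|_2^2=2$ and $\|B_i\|^2\le Cb\log(2\ell)\le C\varepsilon n\log N$. Apply Lemma~\ref{lem:samp} at each stage, conditionally on the earlier ones, for all $k$ and all $B\in\{I,B_1,\ldots,B_\ell\}$. With probability at least $1-1/N$, we obtain $\|\E_j\|_\infty\le2^{-j}\|\E_0\|_\infty$, $\|P\RR_{J+1}P-P\|_2\le1/2$, and
$$\|BW[k]B\|_2\le\frac{C\sqrt c\,\log N}{n\sqrt\theta}\,\|B\|_2\|B\|\le\frac{\kappa\,\|B\|_2\|B\|}{\sqrt{\varepsilon n\log N}} .$$
We work on this event. In particular, for all $k$ and $i$,
\begin{equation}\label{eq:noise}
\|W[k]\|_2\le\ell,\qquad \|B_iW[k]B_i\|_2<1 .
\end{equation}

On $\Sp$, define $\G=\RR_{J+1}(P\RR_{J+1}P)^{-1}$. Its values vanish on $\Omega$, it satisfies $P\G=I$, and its norm is at most $2/\theta\le2n$. Add $\G\E_J$ to \eqref{eq:golf}. Since $\|\E_J\|\le3N2^{-J}$, we obtain a tensor $\Z$ that vanishes on $\Omega$ and satisfies
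\begin{equation}\label{eq:Z}
P\Z=P\E_0,\qquad \|\Z-\E_0-(I-P)\W\|\le1/8 .
\end{equation}

\emph{Step 3: removing the lowest rung exactly.}
Let $\mathcal J\in\Sp$ have ones in the first $n-c$ diagonal places for $k\in K$, and zeros elsewhere. Let $\Sp'$ consist of the elements of $\Sp$ that vanish in those places. Fix $\xi>0$, depending only on $N$, so small that $\|\G(\F-\xi\mathcal J)\|\le1/8$ for all $\F\in\Sp'$ with $\|\F\|\le\xi$. For such $\F$, put
$$\X=\M+\Z+\G(\F-\xi\mathcal J).$$
This tensor agrees with $\M$ on $\Omega$. From here on, the constants in $O(\cdot)$ depend only on $N$.

For $k\in K$ and large $L$, the leading block of $X[k]$ of order $n-c$ has an inverse of size $O(1/L)$. Consider its Schur complement. By \eqref{eq:Z}, the last $b$ rows of this complement equal those of the corner of $F[k]+D[k]$, up to an error $O(1/L)$. The error is continuous in $\F$ and respects the conjugacy between $k$ and $-k$.

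The vanishing of all these rows is therefore an equation $\F=T(\F)$, where $T$ is a continuous map into $\Sp'$ with $\|T(\F)\|\le\|\D\|+O(1/L)$. For large $L$ and small $\D$, this bound is at most $\xi$. Brouwer's theorem gives a solution. For that solution, $\operatorname{rank}X[k]\le n-b$ for all $k\in K$.

\emph{Step 4: comparison of the singular values.}
Let $k\in K$. By \eqref{eq:Z} and Lemma~\ref{lem:pert}, each of the first $n-c$ singular values of $X[k]$ is smaller than that of $M[k]$ by $\xi+O(1/L)>0$. In particular, $\X\ne\M$.

Divide the last $c$ singular values into $\ell$ rungs of size $b$, numbered from the bottom. Rung $i$ of $M[k]$ is within $\|\D\|$ of $2i+1$. Rung $1$ of $X[k]$ is zero by Step 3.

Let $W'$ be the corner of $W[k]$ with its last $b$ rows set to zero. Setting rows to zero commutes with multiplication by a diagonal matrix and does not increase the spectral norm. So \eqref{eq:noise} and Lemma~\ref{lem:count} show that $\Lambda+W'$ has $ib$ singular values below $2i-3/2$, for each $i$. The corner of $X[k]$ is within $1/4+\|\D\|$ of $\Lambda+W'$. By Lemma~\ref{lem:pert}, rung $i$ of $X[k]$ is at most $2i-5/4+\|\D\|+O(1/L)$. For $i\ge2$, it therefore lies below rung $i-1$ of $M[k]$.

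This matches every nonzero singular value of the slices of $\X$ in $K$ with a larger one of $\M$. It leaves the top rungs of $\M$ unused, and these contain $|K|b\ge hn$ values greater than $2\ell$. The slices of $\X$ outside $K$ have $hn$ singular values, each at most $\ell+1/4$ by \eqref{eq:noise} and \eqref{eq:Z}. We match them with the unused values.

Every nonzero singular value of $\X$ is now matched with a distinct larger singular value of $\M$. The sorted list of $\X$ is thus coordinatewise at most that of $\M$, and $\Phi(\X)\le\Phi(\M)$ for every slice-blind $\Phi$.
\end{proof}

\twocolumn
\begin{thebibliography}{99}
\bibitem{KM11} M.~E. Kilmer and C.~D. Martin, ``Factorization strategies for third-order tensors,'' \emph{Linear Algebra Appl.}, vol.~435, 2011.
\bibitem{KBHH13} M.~E. Kilmer, K.~Braman, N.~Hao, and R.~C. Hoover, ``Third-order tensors as operators on matrices,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~34, 2013.
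\bibitem{LFLY18} C.~Lu, J.~Feng, Z.~Lin, and S.~Yan, ``Exact low tubal rank tensor recovery from Gaussian measurements,'' in \emph{Proc. IJCAI}, 2018.
\bibitem{ZA17} Z.~Zhang and S.~Aeron, ``Exact tensor completion using t-SVD,'' \emph{IEEE Trans. Signal Process.}, vol.~65, 2017.
\bibitem{KXL18} H.~Kong, X.~Xie, and Z.~Lin, ``t-Schatten-$p$ norm for low-rank tensor recovery,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol.~12, 2018.
\bibitem{AHLL26} E.~Agyei-Kodie, L.~Huang, S.~Li, and X.~Liang, ``Strict-saddle landscapes and multi-rank geometry in low-tubal-rank tensor sensing,'' arXiv:2609.37865, 2026.
\bibitem{ZGQ19} H.~Zhang, C.~Gong, J.~Qian, B.~Zhang, C.~Xu, and J.~Yang, ``Efficient recovery of low-rank matrix via double nonconvex nonsmooth rank minimization,'' \emph{IEEE Trans. Neural Netw. Learn. Syst.}, vol.~30, 2019.
\bibitem{Yu22} Q.~Yu, ``Efficient recovery of low rank tensor via triple nonconvex nonsmooth rank minimization,'' arXiv:2205.05811, 2022.
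\bibitem{BH09} P.~Breheny and J.~Huang, ``Penalized methods for bi-level variable selection,'' \emph{Stat. Interface}, vol.~2, 2009.
\bibitem{AS15} R.~Ahmad and P.~Schniter, ``Iteratively reweighted $\ell_1$ approaches to sparse composite regularization,'' \emph{IEEE Trans. Comput. Imag.}, vol.~1, 2015.
\bibitem{Aka74} H.~Akaike, ``A new look at the statistical model identification,'' \emph{IEEE Trans. Autom. Control}, vol.~19, 1974.
\bibitem{ENP12} Y.~C. Eldar, D.~Needell, and Y.~Plan, ``Uniqueness conditions for low-rank matrix recovery,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~33, 2012.
\bibitem{RSB15} E.~Riegler, D.~Stotz, and H.~B\"olcskei, ``Information-theoretic limits of matrix completion,'' in \emph{Proc. IEEE ISIT}, 2015.
\bibitem{Con05} R.~Connelly, ``Generic global rigidity,'' \emph{Discrete Comput. Geom.}, vol.~33, 2005.
\bibitem{KTT15} F.~J. Kir\'aly, L.~Theran, and R.~Tomioka, ``The algebraic combinatorial approach for low-rank matrix completion,'' \emph{J. Mach. Learn. Res.}, vol.~16, 2015.
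\bibitem{MS23} A.~Montanari and E.~Subag, ``Solving overparametrized systems of random equations: I. Model and algorithms for approximate solutions,'' preprint, 2023.
\bibitem{BCH21} M.~Bordemann, J.~Choe, and J.~Hoppe, ``The minimality of determinantal varieties,'' \emph{J. Reine Angew. Math.}, vol.~773, 2021.
\bibitem{Gro11} D.~Gross, ``Recovering low-rank matrices from few coefficients in any basis,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{BCR98} J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{Tao05} T.~Tao, ``An uncertainty principle for cyclic groups of prime order,'' \emph{Math. Res. Lett.}, vol.~12, 2005.
\bibitem{Tro12} J.~A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol.~12, 2012.
\bibitem{YC04} Y.~Yomdin and G.~Comte, \emph{Tame Geometry with Application in Smooth Analysis}. Springer, 2004.
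\bibitem{Bha97} R.~Bhatia, \emph{Matrix Analysis}. Springer, 1997.
\end{thebibliography}

\end{document}
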